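# Multiclass Capacity of Decision Trees on Real-valued Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a binary decision tree structure can realize every partition of a sample into $c$ parts. Let $\gamma_c(\ell)$ be the largest number of examples per leaf that a fixed structure can label in all possible ways, with $c$ classes and $\ell$ real-valued features. When $\ell=c^\alpha$, counting trees leaves room for $1+\alpha$ examples per leaf. We show that the truth is a staircase: for non-integer $\alpha$, the capacity tends to $\lceil\alpha\rceil$ as $c\to\infty$. We then determine the order of the excess above the steps. For all $2\le\ell\le c$, we prove that $\gamma_c(\ell)=1+\Theta(\sqrt{\ell/c})$. For fixed $r\ge2$, large $c$ and $c^{r-1/2}\le\ell\le c^r$, we prove that $\gamma_c(\ell)=r+\Theta((\ell/c^r)^{1/(r+1)})$. These lower bounds rest on a transfer theorem: with at least two features, a rate achievable for i.i.d. labels, whatever the class proportions, is also achievable for all labelings. Finally, we show that decision lists and perfect trees each miss the optimal order in some range of the parameters.

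## 1. Introduction

A decision tree with $L$ leaves can give arbitrary labels to $L$ examples by placing one in each leaf. With two classes it can do much better, because the choice of a feature at each node also carries information. The VC dimension measures this gain. Trees are however routinely used with many classes. Two examples then rarely share a label, and it is less clear what additional features can buy.

Leboeuf, LeBlanc and Marchand (2020, 2022) describe a tree structure $T$ through its *partitioning functions*. The value $\pi^c_T(m)$ is the largest number of partitions into $c$ parts that $T$ realizes on a sample of $m$ examples. It is at most the Stirling number $\left\{{m\atop c}\right\}$. They show that the VC dimension is the last $m$ for which this maximum is reached with $c=2$. They also observe that it is reached for every $c$ when $m$ is at most the number of leaves $L_T$. This suggests the following question.

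> For a general number of classes $c$, how far beyond $m=L_T$ can the equality $\pi^c_T(m)=\left\{{m\atop c}\right\}$ persist?

We call the best possible ratio $m/L_T$ the *capacity* $\gamma_c(\ell)$. Our first result is that it is quantized when there are many classes. For instance, storing $1.01$ or $1.99$ examples per leaf takes $\Theta(c)$ features, whereas storing $2.01$ takes $\Theta(c^2)$.

Our second result describes how the capacity rises from one integer towards the next. In particular,
$$\gamma_c(\ell)=1+\Theta\big(\sqrt{\ell/c}\big)\qquad\text{for all }2\le\ell\le c,$$
with absolute constants. The lower bound is the difficult half. Random labels produce coincidences that a tree can exploit, but an adversary who knows the sample will try to avoid them. We therefore construct samples on which *every* labeling looks random along one of many ways of cutting the sample. The construction needs no extra feature, and one structure serves all labelings.

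After reviewing earlier work in Section 2, we fix notation in Section 3. Section 4 defines the capacity and gives a first estimate. Section 5 contains the main theorems, and Section 6 treats two particular structures. The longer proofs are in the appendices.

## 2. Related Work

For two classes, Yıldız (2015) gave recursive lower bounds on the VC dimension of a tree structure, and Gey (2018) computed that of axis-parallel cuts. Leboeuf et al. (2020, 2022) found the exact VC dimension of stumps. They also bounded all the partitioning functions recursively and deduced the bound $O(L_T\log(L_T\ell))$ on the VC dimension.

With several classes, Jin (2022) bounded the Natarajan dimension of trees from above. That dimension offers each example two labels, whereas we offer it all $c$. This stronger kind of shattering goes back to Steele (1978); Hanneke et al. (2026) discuss its place among multiclass dimensions. We know of no study of it for decision trees. The comparison between fitting random labels and fitting all labels originates with Cover (1965).

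The closest geometric results concern the graph that joins two points of the plane when their bounding rectangle contains no third point. Kříž and Nešetřil (1991) showed that its chromatic number is unbounded. In our terms, this saves one leaf on a very large sample, so that $\gamma_c(2)>1$. Chen et al. (2009) obtained quantitative bounds from random point sets, which Jin et al. (2025) sharpened. Our transfer theorem borrows the idea of Chen et al. of exposing a coordinate one digit at a time, with enough digits to afford a union bound over all colorings. We combine it with a martingale argument akin to the regularity lemma for words of Axenovich et al. (2013).

Lastly, our two-feature construction for random labels pairs equal labels from two sequences. Its rate $c^{-1/2}$ is the birthday effect familiar from longest common subsequences over large alphabets (Kiwi et al., 2005).

## 3. Mathematical Setting

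We write $[n]=\{1,\dots,n\}$. Examples lie in $\mathbb R^\ell$ and labels in $[c]$, with $c\ge2$. A *structure* $T$ is a rooted binary tree with $L_T$ leaves. To obtain a decision tree from it, one gives each leaf a label, and each internal node a feature, a threshold, and the child that receives the low values. Some leaves may receive no example. We say that $T$ *realizes* a labeling $y$ of a sample if one of these decision trees agrees with $y$.

As in Leboeuf et al. (2022), we identify a sample with the $\ell$ linear orders given by its features. Breaking ties can only add splits, and any $\ell$ linear orders come from some sample. The words *interval*, *prefix* and *suffix* refer to these orders, restricted to the set under discussion. A set is *pure* if $y$ is constant on it.

Let $U[T]$ be the structure obtained by replacing each leaf of $U$ with a copy of $T$. This operation is associative, and $L_{U[T]}=L_UL_T$.

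**Lemma 1 (Substitution).** *Suppose that the order of one feature is cut into at most $L_U$ intervals, and that $T$ realizes $y$ on each of them. Then $U[T]$ realizes $y$. In particular, $U$ realizes every labeling of at most $L_U$ examples.*

**Proof.** If the left subtree of $U$ has $k$ leaves, the root sends it the first $k$ intervals, or all of them if there are fewer. Continue by induction. For the last claim, take $T$ to be a leaf. ∎

A *decision list* is a structure in which every internal node has a leaf among its children.

**Definition 2 (Peeling).** A *peeling of length $k$* of a sample is an ordered partition $(A_1,\dots,A_k)$ in which each $A_i$ is a prefix or a suffix of $A_i\cup\dots\cup A_k$ for some feature. It is *pure* if all its parts are pure.

A labeling with a pure peeling of length $k$ is realized by every decision list with at least $k$ leaves.

We use two standard inequalities. By Hoeffding's inequality (Hoeffding, 1963), the mean of $J$ independent variables in $[0,1]$ exceeds its expectation by more than $\xi$ with probability at most $e^{-2J\xi^2}$. By the Caro–Wei bound (see Alon and Spencer, 2016), every graph has an independent set of size at least $\sum_v 1/(1+\deg v)$.

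## 4. Capacity as a Counting Problem

**Definition 3 (Capacity).** A sample is *$c$-shattered* by $T$ if $T$ realizes all its labelings with values in $[c]$. Let $d_c(T,\ell)$ be the largest size of such a sample. The *capacity* is
$$\gamma_c(\ell)=\sup_T\frac{d_c(T,\ell)}{L_T}.$$

When $m\ge c$, every labeling is constant on the parts of some partition into $c$ parts. For such $m$, we thus have $d_c(T,\ell)\ge m$ if and only if $\pi^c_T(m)=\left\{{m\atop c}\right\}$. The number $d_2(T,\ell)$ is the VC dimension.

Joining two structures under a new root shows that $\max_{T:L_T=L}d_c(T,\ell)$ is superadditive in $L$. By Fekete's lemma, its ratio to $L$ tends to $\gamma_c(\ell)$. Lemma 1 gives $\gamma_c(\ell)\ge1$, and alternating labels show that $\gamma_c(1)=1$.

Call *leaf partition* the partition of a sample formed by the non-empty leaves of a decision tree, of any structure.

**Lemma 4 (Number of leaf partitions).** *A sample of $u$ examples has at most $(4\ell)^{k-1}\binom{u-1}{k-1}$ leaf partitions with $k$ parts.*

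**Proof.** Contract the nodes that send all their examples to one side, and swap children so that low values always go left. This leaves an ordered binary tree with $k$ non-empty leaves. There are at most $4^{k-1}$ such trees, $\ell^{k-1}$ choices of features, and $\binom{u-1}{k-1}$ sequences of leaf sizes. These data determine every split, from the root down. ∎

Suppose that $T$ has $L$ leaves and $c$-shatters $m=xL\ge L$ examples. A leaf partition with fewer than $L$ parts can be refined into one with exactly $L$ parts. Hence $c^m\le c^L(4\ell)^L\binom mL$, which gives
$$c^{\,x-1}\le 4e\ell x.\tag{1}$$
This count gives the leading term when $\ell$ is very large compared with $c$.

**Proposition 5 (First estimate of the capacity).** *For all $c\ge2$ and $\ell\ge1$, with an absolute implied constant,*
$$\gamma_c(\ell)=\log_c\ell+O\big(1+\log_c\log_2(2\ell)\big).$$

The proof is in Appendix A. When $\ell$ is polynomial in $c$, the error term has the same order as the capacity, so a finer analysis is required.

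## 5. Analysis of the Capacity

Throughout this section, $r\ge1$ is an integer and
$$\varepsilon=(\ell/c^r)^{1/(r+1)}.$$

### 5.1 The Staircase

For $\ell=c^\alpha$, Inequality (1) reads $x\le1+\alpha+o(1)$. It is loose because it lets the choices made near small leaves pay for the purity of large leaves. To prevent this, we discard the examples in small leaves *before* counting.

**Theorem 6 (Upper bound on the capacity).** *Let $\theta=4e(4\ell/c^r)^{1/(r+1)}$, and label any sample of $m$ examples uniformly at random. With probability at least $1-2^{-\theta m}$, every decision tree that fits the labels places at most $\theta m$ examples in leaves of size greater than $r$. Consequently, there is an absolute constant $C$ such that*
$$\gamma_c(\ell)\le r+Cr\varepsilon\qquad\text{whenever }\ell\le c^r.$$

**Proof.** Let $A$ be the union of the leaves of size greater than $r$ in a tree that fits the labels, and let $u=|A|$. Running the tree on $A$ alone gives a leaf partition of $A$ into $k\le u/(r+1)$ pure parts.

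A fixed partition of $u$ examples into $k$ parts has all its parts pure with probability $c^{k-u}$. By Lemma 4, a set $A$ of size $u\ge1$ with such a leaf partition exists with probability at most
$$\binom mu\sum_{k\le u/(r+1)}\binom{u-1}{k-1}(4\ell c)^kc^{-u}
\le\Big(\frac{em}{u}\Big)^u2^{u-1}(4\ell c)^{u/(r+1)}c^{-u}
=\frac12\Big(\frac{\theta m}{2u}\Big)^u .$$
The sum over $u>\theta m$ is at most $2^{-\theta m}$, which proves the first claim.

If $T$ $c$-shatters the sample, it follows that $m\le rL_T+\theta m$. For $\theta\le1/2$, this gives $\gamma_c(\ell)\le r+2r\theta$. For $\theta>1/2$ and $\ell\le c^r$, Proposition 5 gives $\gamma_c(\ell)=O(r)=O(r\theta)$. It remains to note that $\theta\le8e\varepsilon$. ∎

The opposite bound comes from a simple sample.

**Lemma 7 (Pool).** *Let $r\ge2$. There are at most $n^{r-1}$ orders on $[n]$ with the following property. For every non-empty $R\subseteq[n]$, each singleton of $R$ is a prefix of $R$ for one of the orders, and so is each subset of $R$ of size at most $r$ that contains $\min R$.*

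**Proof.** For each non-empty set $Q$ of at most $r-1$ elements, take the order that lists $Q$ first and the other elements increasingly. For a singleton $A$, use $Q=A$. For a larger set $A$ containing $\min R$, use $Q=A\setminus\{\min R\}$. ∎

Given any labeling of the pool, split each class into as few parts of size at most $r$ as possible. Repeatedly removing the part that contains the least remaining element gives a pure peeling of length at most $n/r+c$. With $n=\lfloor\ell^{1/(r-1)}\rfloor$, we get
$$\gamma_c(\ell)\ge\frac{n}{n/r+c}\ge r-2r^2c\,\ell^{-1/(r-1)}\qquad(r\ge2).\tag{2}$$

**Corollary 8 (Quantization of the capacity).** *Fix $r\ge1$. If $c\to\infty$, $\ell/c^{r-1}\to\infty$ and $\ell/c^r\to0$, then $\gamma_c(\ell)\to r$. In particular, for every non-integer $\alpha>0$,*
$$\lim_{c\to\infty}\gamma_c(\lceil c^\alpha\rceil)=\lceil\alpha\rceil .$$
*For every fixed non-integer $x>1$, the least $\ell$ such that $\gamma_c(\ell)\ge x$ is $\Theta(c^{\lfloor x\rfloor})$.*

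**Proof.** The limits follow from Theorem 6, Inequality (2) and $\gamma_c(\ell)\ge1$. For the last claim, let $r=\lfloor x\rfloor$. If $\gamma_c(\ell)\ge x$, Theorem 6 forces $\ell>c^r$ or $\varepsilon\ge(x-r)/(Cr)$, so $\ell=\Omega(c^r)$. Inequality (2), with $r+1$ in place of $r$, shows that $O(c^r)$ features suffice. ∎

**Remark.** The staircase does not need huge trees. Our peelings of the pool use only prefixes, so pools placed one after another in every order can be peeled in turn. Choosing a pool size $n\le\ell^{1/(r-1)}$ with $c\ll n\ll L$ shows that decision lists with $L$ leaves attain the limit $r$ as soon as $L/c\to\infty$.

### 5.2 From Random Labels to All Labels

Theorem 6 leaves room for a proportion of order $\varepsilon$ of leaves with more than $r$ examples. To achieve this proportion, we first reduce the problem to random labels.

**Theorem 9 (Transfer theorem).** *Let $\ell\ge2$ and $0<\delta<1$. Let $G$ be a sample, $T$ a structure, and $\rho=|G|/L_T$. Suppose that, for every distribution $p$ on $[c]$, the structure $T$ realizes a labeling of $G$ drawn i.i.d. from $p$ with probability at least $1-\delta$. Then*
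$$\gamma_c(\ell)\ge\frac{\rho}{(1+3\rho\sqrt\delta)^2}.$$

The proof is in Appendix B. The assumption $\ell\ge2$ is necessary. On a line, two consecutive i.i.d. labels agree with probability at least $1/c$, so $\rho$ can approach $c/(c-1)$ with $\delta\to0$, although $\gamma_c(1)=1$.

We use the theorem in the following form.

**Corollary 10 (Capacity from expected peeling length).** *Let $\ell\ge2$ and $f:[c]^n\to[1,n]$. Suppose that for every $J$ there is a sample made of $J$ disjoint units of $n$ examples, on which every labeling $(y^1,\dots,y^J)$ has a pure peeling of length at most $\sum_u f(y^u)$. If $\mathbb E f\le\mu$ under $p^{\otimes n}$ for every $p$, then $\gamma_c(\ell)\ge n/\mu$.*

**Proof.** Let $\xi>0$. By Hoeffding's inequality, a decision list with $\lceil J(\mu+\xi)\rceil$ leaves satisfies the hypothesis of Theorem 9 with $\delta=e^{-2J\xi^2/n^2}$. Let $J\to\infty$, and then $\xi\to0$. ∎

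### 5.3 The Excess above a Step

We can now show that Theorem 6 has the right order.

**Theorem 11 (Order of the excess capacity).**

1. *For all $2\le\ell\le c$, with absolute implied constants,*
$$\gamma_c(\ell)=1+\Theta\big(\sqrt{\ell/c}\big).$$
2. *Fix $r\ge2$. For all sufficiently large $c$ and all $c^{r-1/2}\le\ell\le c^r$, with implied constants depending only on $r$,*
$$\gamma_c(\ell)=r+\Theta\big((\ell/c^r)^{1/(r+1)}\big).$$

The upper bounds are given by Theorem 6, and the lower bounds are proved in Appendix C. In the pool, a feature brings a few chosen examples to the front. Here it brings a few *blocks* of about $1/\varepsilon$ examples. The list first removes all but one example of each block, and it is free to choose the survivor. This freedom produces pure sets of size $r+1$ at a rate of order $\varepsilon$.

## 6. Analysis of Particular Structures

The supremum in Definition 3 ranges over all structures. We now show that the two most familiar families do not always reach its order.

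### 6.1 The Class of Decision Lists

**Theorem 12 (Upper bound for decision lists).** *If a decision list with $L\ge2$ leaves $c$-shatters $m$ examples, then $m-L\le2\ell^2m/c$.*

**Proof.** Let $K=\lceil c/(2\ell)\rceil$. Join two examples when their ranks differ by less than $K$ for some feature. All degrees are at most $2\ell(K-1)<c$, so this graph has a proper coloring $y$ with $c$ colors.

In a list that fits $y$, assign to each leaf the feature tested by its parent. Two non-empty leaves assigned to the same feature are separated by a threshold on that feature, so they span disjoint ranges of its ranks. In a pure leaf of $v$ examples, the extreme ranks differ by at least $(v-1)K$. Summing over the non-empty leaves gives $m-L\le\sum(v-1)\le\ell m/K$. ∎

For $2\le\ell=o(c^{1/3})$, lists therefore have excess $o(\sqrt{\ell/c})$. Yet Appendix C obtains an excess of order $\sqrt{\ell/c}$ with lists when the labels are random. The change of structure made in the proof of Theorem 9 is thus unavoidable.

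### 6.2 The Class of Perfect Trees

A structure is *perfect* if all its leaves have the same depth.

**Theorem 13 (Upper bound for perfect trees).** *Let $\xi=2e\sqrt{\ln(2e\ell c)/c}$. If $\xi\le1$, then $d_c(T,\ell)<(1+\xi)L_T$ for every perfect structure $T$.*

The proof is in Appendix D. As $c\to\infty$, perfect trees stay at $1+o(1)$ examples per leaf whenever $\ln\ell=o(c)$. They need exponentially many features to leave the first step, where lists need linearly many.

## 7. Conclusion

We have studied how many examples per leaf a tree structure can partition in every way into $c$ parts. With polynomially many features, the answer follows a staircase that the count of all trees does not detect. We found the order of the excess on the whole first step, and on the upper half, in logarithmic scale, of every other step.

Several points remain open. For $r\ge2$ and $\ell$ only slightly larger than $c^{r-1}$, we do not know the sign of $\gamma_c(\ell)-r$. We have not determined the constants in Theorem 11. The samples built for Theorem 9 are also extremely large, and we do not know how many leaves are really needed for the square-root law to hold.

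## Appendix A. Proof of the first estimate

We prove Proposition 5. Since $c\ge2$, Inequality (1) implies $x=O(\log_2(2\ell))$. Substituting this into $x\le1+\log_c(4e\ell x)$ gives the upper bound.

For the lower bound, let $r=\lfloor\log_c\ell-1-\log_c(3\log_2^4(2\ell))\rfloor$. We show that $\gamma_c(\ell)\ge r-1$, and we may assume $r\ge2$. As $r\le\log_2(2\ell)$, we have $\ell\ge3nc^r$ for $n=cr^4$.

Draw $\ell$ independent uniform orders on $[n]$. Fix $Y\subseteq R\subseteq[n]$ with $|Y|\ge|R|/c\ge r^2$. For one order, the first $r$ elements of $R$ lie in $Y$ with probability
$$\prod_{i=0}^{r-1}\frac{|Y|-i}{|R|-i}\ge c^{-r}\prod_{i=0}^{r-1}\Big(1-\frac i{r^2}\Big)\ge\frac{c^{-r}}2 .$$
All $\ell$ orders fail with probability at most $e^{-3n/2}$. There are at most $3^n<e^{3n/2}$ pairs $(Y,R)$, so some choice of orders works for all of them.

Given any labeling, take $R$ to be the set of remaining examples and $Y$ its largest class. We can peel pure sets of size $r$ until fewer than $cr^2$ examples remain, and finish with singletons. The peeling has length at most $cr^3+cr^2$, so $\gamma_c(\ell)\ge r^2/(r+1)>r-1$. ∎

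## Appendix B. Proof of the transfer theorem

We may assume $\rho>1$, so that $s=|G|\ge2$. Fix an integer $H\ge s^2c/\delta^2$, and set $b=s^H$ and $q=b/s$. Note that $q\ge H\ge1/\delta$.

### B.1 Two lemmas

The first lemma extracts nearly i.i.d. subwords from an arbitrary word.

**Lemma 14 (Mixing).** *There is a random partition of $[b]$ into $q$ groups of size $s$ with the following property. Let $\mathcal B\subseteq[c]^s$ satisfy $p^{\otimes s}(\mathcal B)\le\delta$ for every $p$. Then, for every word $w\in[c]^b$, the expected fraction of groups on which $w$, read from left to right, belongs to $\mathcal B$ is at most $2\delta$.*

**Proof.** Identify $[b]$ with $[s]^H$ in lexicographic order. For a string $u$, let $I_u$ be the interval of strings that begin with $u$.

Draw $h$ uniformly from $\{0,\dots,H-1\}$. For each $u\in[s]^h$, shuffle the intervals $I_{u1},\dots,I_{us}$ uniformly and independently. For each $j$, form a group from their $j$-th elements after shuffling. This partition does not depend on $w$.

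Let $p_u$ be the empirical distribution of $w$ on $I_u$. Given $h$, the word on a given group inside $I_u$ has law $p_{u1}\otimes\dots\otimes p_{us}$. Total variation is subadditive over products, so this word lies in $\mathcal B$ with probability at most
$$\delta+\tfrac12\sum_{i=1}^s\|p_{ui}-p_u\|_1 .$$

Along the prefixes of a uniform string in $[s]^H$, the vectors $p_u$ form a martingale in the Euclidean unit ball. Its $H$ increments are orthogonal, so their expected squared norms sum to at most $1$. For uniform $h$, $u\in[s]^h$ and $i\in[s]$, we thus have $\mathbb E\|p_{ui}-p_u\|_2^2\le1/H$. By Cauchy–Schwarz, the expected fraction in the statement is at most $\delta+\frac s2\sqrt{c/H}\le2\delta$. ∎

The second lemma absorbs a few failures at unknown positions.

**Lemma 15 (Repair).** *Suppose that one feature cuts a sample into $M$ intervals of at most $\rho L_{T'}$ examples each, and that $T'$ realizes $y$ on all but at most $\eta M$ of them. If $L_U\ge(1+\eta\rho)M$, then $U[T']$ realizes $y$.*

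**Proof.** Cut each exceptional interval into at most $\lceil\rho\rceil\le1+\rho$ intervals of at most $L_{T'}$ examples. There are now at most $(1+\eta\rho)M$ intervals. By Lemma 1, $T'$ realizes $y$ on each of them, and therefore $U[T']$ realizes $y$. ∎

### B.2 Construction of the sample

Number the examples of $G$ from $1$ to $s$ along feature 1, and let $\sigma_j(i)$ be the rank of example $i$ for feature $j$. Choose an integer $K$ with $K-1>b\ln c/(2\delta^2)$. The new sample is $[m]$, where $m=b^K$.

We give each example an *address* $(g_1,i_1,\dots,g_K,i_K)\in([q]\times[s])^K$ in $K$ stages. Before stage $k$, the examples that share their first $k-1$ pairs form a *line* of $b^{K-k+1}$ examples. Stage $k$ goes as follows.

1. Cut each line, in increasing order, into *windows* of $b$ consecutive examples.
2. Partition each window by Lemma 14, using fresh independent randomness, and number its groups from $1$ to $q$.
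3. Give the pair $(g_k,i_k)=(g,i)$ to the $i$-th smallest example of group $g$.

Each pair occurs once per window. The new lines therefore have the required size, and the final addresses are distinct.

Feature 1 is the natural order of $[m]$. Feature $j\ge2$ is the lexicographic order of
$$\big(g_1,\sigma_j(i_1),\dots,g_K,\sigma_j(i_K)\big).$$
Call *strip of stage $k$* the set of examples that share a given value of $(g_1,i_1,\dots,g_{k-1},i_{k-1},g_k)$. Three properties hold for every outcome.

- **(a)** Each group of stage $k$ carries the same $\ell$ orders as $G$. Indeed, its addresses first differ at $i_k$, so feature $j$ orders it by $\sigma_j(i_k)$.
- **(b)** The $qb^{k-1}$ strips of stage $k$ are intervals of feature 2.
- **(c)** A strip of stage $k$ consists of $b^{K-k}$ groups, one from each window of a line. Within the strip, these groups are intervals of feature 1.

### B.3 Every labeling has a good stage

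Fix $y\in[c]^m$. Call a group *bad* if $T$ does not realize $y$ on it. By (a), this means that its word belongs to the set $\mathcal B$ of labelings of $G$ that $T$ does not realize. By hypothesis, this set satisfies the assumption of Lemma 14. Call a stage *good* if at most a fraction $3\delta$ of its groups are bad.

Condition on the stages before $k$. The $m/b$ windows of stage $k$ and their words are then fixed. Their fractions of bad groups are independent, and each has expectation at most $2\delta$. By Hoeffding's inequality, stage $k$ fails to be good with conditional probability at most $e^{-2\delta^2m/b}$. Hence
$$\Pr[\text{no stage }k\le K-1\text{ is good for }y]\le e^{-2\delta^2(K-1)m/b}<c^{-m}.$$
By the union bound, we can fix an outcome for which every labeling has a good stage $k\le K-1$.

### B.4 One structure for all stages

Let $\eta=\sqrt{3\delta}$. Take any structures $F$, $U$ and $V$ with $b$, $\lceil(1+\eta\rho)q\rceil$ and $\lceil(1+\eta\rho)b\rceil$ leaves respectively. Let $F^0$ be a leaf and $F^{j+1}=F[F^j]$. Define
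$$T^*=U\big[F^{K-2}[V[T]]\big].$$
For each $1\le k\le K-1$, associativity gives $T^*=U_k[V_k[T]]$, where $U_k=U[F^{k-1}]$ and $V_k=F^{K-k-1}[V]$. Moreover,
$$L_{U_k}\ge(1+\eta\rho)\,qb^{k-1}\qquad\text{and}\qquad L_{V_k}\ge(1+\eta\rho)\,b^{K-k}.$$

Let $y$ be any labeling and $k\le K-1$ a good stage for it. By Markov's inequality, at most a fraction $\eta$ of the strips of stage $k$ have more than a fraction $\eta$ of bad groups. By (c) and Lemma 15, $V_k[T]$ realizes $y$ on each of the other strips. Every strip has $sb^{K-k}\le\rho L_{V_k[T]}$ examples. By (b) and Lemma 15 again, $T^*$ realizes $y$.

Thus $T^*$ $c$-shatters $m=sqb^{K-1}$ examples, while
$$L_{T^*}\le(1+\eta\rho+1/q)^2\,qb^{K-1}L_T .$$
Since $1/q\le\delta\le\rho\sqrt\delta$, we have $\eta\rho+1/q\le3\rho\sqrt\delta$. This proves Theorem 9. ∎

## Appendix C. Proof of the lower bounds on the excess

Let $2\le\ell\le c^r$, so that $\varepsilon\le1$. Set
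$$W=\lfloor(\ell/2)^{1/r}\rfloor\qquad\text{and}\qquad t=\lceil1/\varepsilon\rceil .$$
We have $2^{-r-1}\ell\le W^r\le\ell/2$, $W\le c\varepsilon$ and $1/\varepsilon\le t\le2/\varepsilon$. It follows that
$$Wt\le2c\qquad\text{and}\qquad2^{-r-1}c^r\le W^rt^{r+1}\le2^rc^r.\tag{3}$$

A *board* consists of $r+1$ rows, numbered from $0$ to $r$, each made of $W$ *blocks* of $t$ examples. It has $n_0=(r+1)Wt$ examples. Each row has a fixed internal order, which is used whenever the row or one of its blocks is listed. A *transversal* takes one example from each row. A *packing* is a family of pure transversals, no two of which meet the same block.

When a construction below uses fewer than $\ell$ features, the others are arbitrary.

### C.1 Random labels give large packings

**Lemma 16 (Packing).** *There is $\beta_r>0$, depending only on $r$, such that for i.i.d. labels with any distribution $p$, the largest packing of a board has expected size at least $\beta_r\varepsilon n_0$.*

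**Proof.** Generate the labels from independent uniform variables on $[0,1]$, where class $a$ corresponds to an interval of length $p_a$. These intervals contain $\sum_a\lfloor2cp_a\rfloor\ge c$ disjoint subintervals of length $1/(2c)$. Fix $c$ of them.

Call a transversal *live* if its $r+1$ variables all fall in the same one of these subintervals. A live transversal is pure, and a given transversal is live with probability $\frac12(2c)^{-r}$. The expected number of live transversals that meet a given block is
$$\lambda=\tfrac12W^rt^{r+1}(2c)^{-r}.$$
By (3), we have $4^{-r-1}\le\lambda\le1/2$. The expected total number of live transversals is $W\lambda$.

Join two live transversals when they meet a common block, and condition on a transversal $A$ being live. At most $\binom{r+1}j(Wt)^{r+1-j}$ transversals share exactly $j\ge1$ examples with $A$, and each is live with conditional probability $(2c)^{-(r+1-j)}$. By (3), their total expected number, including $A$ itself, is at most $2^{r+1}$. Transversals disjoint from $A$ are unaffected by the conditioning, and contribute at most $(r+1)\lambda$ expected neighbors. Hence
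$$\mathbb E[1+\deg A\mid A\text{ is live}]\le2^{r+2}.$$

An independent set of this graph is a packing. By the Caro–Wei bound and Jensen's inequality, the largest one has expected size at least $2^{-r-2}W\lambda\ge2^{-3r-4}W$. Since $W\ge\varepsilon n_0/(2r+2)$, we may take $\beta_r=2^{-3r-5}/(r+1)$. ∎

### C.2 Proof of part 1 of Theorem 11

Let $r=1$. We apply Corollary 10 with boards as units. In board $u$, let $X^u$ be row 0, and let $B^u_1,\dots,B^u_W$ be the blocks of row 1. Set $B^u_0=B^u_{W+1}=\varnothing$. We use $W+1\le\ell$ features, indexed by $0\le j\le W$. Feature $j$ lists the sample as
$$B^1_j,\,X^1,\,B^2_j,\,X^2,\,\dots,\,B^J_j,\,X^J,\quad\text{all other examples},\quad B^J_{j+1},\,\dots,\,B^1_{j+1}.$$

Suppose that the boards before $u$ have been peeled, and choose a largest packing of board $u$, of size $k$.

For $j\ge1$, the block $B^u_j$ is now at the beginning of feature $j$ and at the end of feature $j-1$. We can therefore remove its examples one at a time from either end. Keep only the example that belongs to the packing, if there is one.

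Next, go through $X^u$ in order. If the current example $x$ is not in the packing, then $\{x\}$ is a prefix for feature 0. If it is paired with $z\in B^u_j$, then $\{z,x\}$ is a pure prefix for feature $j$.

The board is thus peeled in $f=n_0-k$ steps. Lemma 16 and Corollary 10 give
$$\gamma_c(\ell)\ge\frac1{1-\beta_1\varepsilon}\ge1+\beta_1\sqrt{\ell/c}.\qquad∎$$

### C.3 Proof of part 2 of Theorem 11

Let $r\ge2$ and $c^{r-1/2}\le\ell\le c^r$. The examples outside the packings must now be removed about $r$ at a time. We use the pool for this.

**The unit.** Let $N=\lfloor(\ell/2)^{1/(r-1)}/(3n_0)\rfloor$ and $n=3Nn_0$. By (3), $n_0\le2(r+1)c$. For large $c$, we therefore have $N\ge1$ and
$$n\ge\tfrac14\,\ell^{1/(r-1)}\ge\tfrac14\,c^{1+1/(2r-2)}.\tag{4}$$
The unit is $[n]$. Its first $2n/3$ elements form the *reserve*, and the others form $N$ boards.

We use the orders of Lemma 7, of which there are at most $n^{r-1}\le\ell/2$. We add $W^r\le\ell/2$ orders, one for each $(j_1,\dots,j_r)\in[W]^r$. Such an order lists the reserve and then the boards in succession. Within a board, it lists block $j_1$ of row 1, ..., block $j_r$ of row $r$, then row 0, then the rest of the board.

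**The peeling.** Given a labeling, choose a largest packing in each board. Let $k$ be the total number of chosen transversals, and call their examples *packed*. Call a class *short* if fewer than half of its examples in the unit lie in the reserve. Let $\Delta$ be the total size of the short classes. We proceed in three phases.

1. Remove the unpacked examples of the short classes as singletons, by Lemma 7.
2. Consider any other class, with $v$ unpacked examples. At least $\lceil v/2\rceil\ge\lceil v/r\rceil$ of them lie in the reserve. Split the $v$ examples into $\lceil v/r\rceil$ parts of size at most $r$, each of which meets the reserve. Do this for all such classes. As long as one of these parts remains, the least remaining example lies in the reserve, and hence in one of the parts. By Lemma 7, we can remove that part.
3. Only packed examples are left. Remove the transversals board by board, in the order of their elements in row 0. No block contains two packed examples, so each transversal in turn is a prefix for the order indexed by its blocks in rows $1,\dots,r$.

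The length $f$ of this pure peeling satisfies
$$f\le\Delta+\frac{n-(r+1)k}r+c+k=\frac{n-k}r+c+\Delta .$$
Only prefixes are used, so $J$ units placed one after another in every order can be peeled in turn.

**The expected length.** Let the labels be i.i.d. Lemma 16 gives $\mathbb Ek\ge\beta_r\varepsilon n/3$.

Given that a class has $v\ge1$ examples in the unit, the number of them outside the reserve is hypergeometric, with mean $v/3$ and variance at most $2v/9$. By Chebyshev's inequality, the class is short with probability at most $8/v$. Hence $\mathbb E\Delta\le8c$, and
$$\mathbb Ef\le\frac nr\Big(1-\frac{\beta_r\varepsilon}3+\frac{9rc}n\Big).$$

By (4), $c/n\le4c^{-1/(2r-2)}$, whereas $\varepsilon\ge c^{-1/(2r+2)}$. For $c$ large in terms of $r$, we thus have $9rc/n\le\beta_r\varepsilon/6$. Corollary 10 then gives $\gamma_c(\ell)\ge r+r\beta_r\varepsilon/6$. ∎

## Appendix D. Proof of the bound for perfect trees

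Let $T$ be perfect with $L$ leaves, and suppose that $d_c(T,\ell)\ge(1+\xi)L$. Passing to a subsample, $T$ $c$-shatters $m=L+k\le2L$ examples, where $k=\lceil\xi L\rceil$.

Since $\xi\le1$, we have $\xi c\ge\xi^2c\ge2e^2$. We may therefore let $s\ge1$ be the largest power of two that is at most $\min\{L,\xi c/(2e^2)\}$. The top of the tree distributes the sample among $M=L/s$ subtrees with $s$ leaves each. A distribution is determined by the features and directions of the top nodes and by the $M$ resulting sizes. As $2s+1\le c$, the number $D$ of distributions satisfies
$$D\le(2\ell)^{M-1}\binom{m+M-1}{M-1}\le\big(2e\ell(2s+1)\big)^M\le(2e\ell c)^M .$$

Fix one distribution, and reveal uniform random labels one at a time. Call an example a *repeat* if its label is among the first $s$ distinct labels already seen in its subtree. Given the past, this has probability at most $s/c$.

A labeling realized through this distribution has at most $s$ labels in each subtree, so it has at least $m-Ms=k$ repeats. The probability of having that many repeats is at most
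$$\binom mk\Big(\frac sc\Big)^k\le\Big(\frac{2es}{\xi c}\Big)^k\le e^{-k}.$$

All labelings are realized, so $D\ge e^k>1$. This forces $M\ge2$, and the maximality of $s$ then gives $s>\xi c/(4e^2)$. On the other hand,
$$\xi L\le k\le\ln D\le\frac Ls\ln(2e\ell c).$$
Together, these inequalities yield $\xi^2<4e^2\ln(2e\ell c)/c$, which contradicts the definition of $\xi$. This proves Theorem 13. ∎
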